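# Non-clairvoyant Speed Scaling without Timers: The Deterministic Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-clairvoyant algorithm WLAPS of Chan, Lam and Lee is *event-driven*: it changes its speed and its division of the processor only when a job arrives or completes. Its known competitive ratios for weighted flow time plus energy are quadratic, namely $O(\alpha^2)$ for the power function $s^\alpha$, and $O(\epsilon^{-2})$ for an arbitrary convex power function with $(1+\epsilon)$-speedup. We ask how well a deterministic event-driven non-clairvoyant algorithm can do, and show that the right exponent is $3/2$. We give such an algorithm with ratios $O((\alpha/\log\alpha)^{3/2})$ for $\alpha\ge2$ and $O(\epsilon^{-3/2})$ for $\epsilon\le1$. Conversely, even on unit-weight jobs, every such algorithm has ratio $\Omega(\alpha^{3/2}/\log^{7/2}\alpha)$ in the first model and, for some power function, $\Omega(\epsilon^{-3/2}/\log^2\frac1\epsilon)$ in the second. The bounds in $\epsilon$ also hold for weighted flow time at fixed speed $1+\epsilon$, where $O(1/\epsilon)$ is achievable by algorithms that may act between events.

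## 1 Introduction

In the speed scaling model of Yao, Demers and Shenker [16], a processor running at speed $s$ draws power $P(s)$, traditionally $s^\alpha$. A scheduler decides how fast to run and how to divide the speed among the jobs. Following Albers and Fujiwara [1], we measure a schedule by its total (weighted) flow time plus its energy. The scheduler is *non-clairvoyant* if it learns the size of a job only by finishing it.

**Non-clairvoyant scheduling for flow plus energy.** The policy LAPS [10] shares the processor among a fixed fraction of the most recent jobs. For unit weights it gives the ratio $O(\alpha^2/\log\alpha)$ [6, 7], and Chan et al. [6] proved a deterministic lower bound of $\Omega(\alpha^{c})$ for every $c<1/3$. Chan, Lam and Lee [8] introduced the weighted version WLAPS. It uses the speed policy AJW, which sets the power to the total weight of the active jobs. WLAPS is $8\alpha^2$-competitive for $s^\alpha$, and $16(1+1/\epsilon)^2$-competitive for an arbitrary power function when given a $(1+\epsilon)$-speedup processor. Relatives of these algorithms now cover unrelated machines [11] and, for flow time alone, large classes of rate polytopes [12]. Their guarantees with $(1+\epsilon)$-speedup are again quadratic in $1/\epsilon$.

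**Scheduling at discrete times.** A second theme of [8] is that the speed should change only at arrivals and completions. Their clairvoyant transformation LLB gives this property to any algorithm while at most doubling its cost. WLAPS has a stronger property: between arrivals and completions, the rate of every single job stays fixed. We call such an algorithm *event-driven*. It may read the clock whenever it is invoked, but it cannot set a timer.

The policy SETF, which runs the jobs that have received the least work, is not event-driven, since it must notice when one job catches up with another. At fixed speed $1+\epsilon$ it is $(1+1/\epsilon)$-competitive for flow time [13], and its weighted version is $O(1/\epsilon)$-competitive [3]. This raises a question. Is the quadratic ratio of WLAPS the price of being event-driven, or can a whole non-clairvoyant schedule be made event-driven at constant cost, as LLB does for the speed?

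**Our contribution.** Neither is true. We give an event-driven algorithm MLAPS (Median LAPS) that lowers the exponent from $2$ to $3/2$ in both power models. It takes the jobs chosen by WLAPS and runs only the half, by weight, that have received the least work per unit weight. We then prove that $3/2$ is optimal for deterministic event-driven non-clairvoyant algorithms. The lower bound uses unit weights, and it allows the algorithm any speed policy and full memory of the past.

**Table 1.** Competitive ratios of deterministic event-driven non-clairvoyant algorithms

| Model | Previous upper bound | Upper bound **(new)** | Lower bound **(new)** |
|---|---|---|---|
| $P(s)=s^\alpha$ | $8\alpha^2$ [8]; $O(\frac{\alpha^2}{\log\alpha})$ for unit weights [7] | $O((\frac{\alpha}{\log\alpha})^{3/2})$ | $\Omega(\alpha^{3/2}/\log^{7/2}\alpha)$ |
| Convex $P$, $(1+\epsilon)$-speedup | $16(1+\frac1\epsilon)^2$ [8] | $O(\epsilon^{-3/2})$ | $\Omega(\epsilon^{-3/2}/\log^2\frac1\epsilon)$ for some $P$ |
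| Fixed speed $1+\epsilon$, flow only | $O(\epsilon^{-2})$ [8, 10] | $O(\epsilon^{-3/2})$ | $\Omega(\epsilon^{-3/2}/\log^2\frac1\epsilon)$ |

A squared logarithm separates the two new bounds in each row, and the randomized case remains open. Our constants are large, so we claim no improvement for $\alpha=2$ or $3$.

**Implication for transformations.** Comparing the lower bound with SETF shows that LLB has no deterministic non-clairvoyant analogue for whole schedules. Making an algorithm event-driven can cost a factor $\Omega(\epsilon^{-1/2}/\log^2\frac1\epsilon)$ (Corollary 1).

**Related techniques.** The first step of MLAPS and its speed policy come from [8, 10]. Running the less-served half of the jobs is the median rule of Bruchhold, Eberle, Lindermayr and Skutella [5]. They apply it continuously to all active jobs and obtain the ratio $O(n/\log n)$ for $n$ jobs at unit speed. Charging speed to energy by convexity is standard [2, 4].

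In the lower bound, fixing sizes in hindsight and preserving a backlog by a stream of tiny jobs go back to Motwani, Phillips and Torng [15]. Counting unfinished jobs by size classes follows Leonardi and Raz [14]. A related tension between spreading and concentrating the processor underlies Edmonds' lower bound for jobs with speed-up curves [9].

## 2 Definitions and Notations

Finitely many jobs arrive online at one processor. Job $j$ has release time $r_j$, weight $w_j>0$ and size $p_j>0$. Its weight is revealed at release and its size at completion. Ties in release order are broken by a fixed rule. A job is *active* from its release until its completion. A schedule gives each active job a rate $y_j\ge0$, and its speed is $\sum_jy_j$. Its weighted flow $F$ is the time integral of the total active weight, and its energy $E$ is the time integral of its power. An algorithm is $c$-competitive if its cost is at most $c$ times the offline optimum on every instance. We write $a^+=\max(a,0)$.

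**Power models.** In the *traditional model*, $P(s)=s^\alpha$ and the speed is unbounded. In the *arbitrary model*, $P$ is continuous, strictly increasing and convex, $P(0)=0$, and the speed is at most $T\le\infty$. A $(1+\epsilon)$-speedup processor runs at speed $(1+\epsilon)s$ on power $P(s)$, for $s\le T$. In both models the cost is $F+E$. In the *fixed-speed model* the cost is $F$, the algorithm has speed at most $1+\epsilon$, and the optimum has speed at most $1$.

**Event-driven algorithms.** An *event* is a release, or a completion in the algorithm's schedule. At each event time, after all events at that time, an event-driven algorithm chooses its rates as a function of everything it has observed. The rates stay fixed until the next event time. The interval between consecutive event times is a *period*.

**Speed rules.** A *speed rule* is a function $s:(0,\infty)\to(0,\infty)$ such that both $s(w)$ and $f(w)=w/s(w)$ are non-decreasing. We put $s(0)=f(0)=0$. For $0<\lambda\le1$ it follows that

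$$s(\lambda w)\ge\lambda s(w)\qquad\text{and}\qquad f(\lambda w)\ge\lambda f(w).\tag{1}$$

## 3 An Event-Driven Algorithm

This section defines MLAPS and proves an inequality that holds for every speed rule. Sections 3.1 and 3.2 apply it to the two power models. The *level* of a job is the work it has received divided by its weight.

> **MLAPS.** Fix a speed rule $s$ and $0<\beta\le\frac12$. At an event time with active weight $w>0$, do the following.
>
> 1. Scan the active jobs from latest to earliest with a budget of $\beta w$. Job $j$ takes from the budget an amount $w'_j$, the smaller of $w_j$ and what is left.
> 2. Scan them in non-decreasing order of level with a budget of $\beta w/2$. Job $j$ takes an amount $w''_j$, the smaller of $w'_j$ and what is left.
> 3. Until the next event, run each job $j$ at rate $y_j=2s(w)w''_j/(\beta w)$.

The speed is $s(w)$. A job is *served* if its rate is positive. Two facts hold in every period with active weight $w$.

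- **(A)** No level grows at a rate above $2/(\beta f(w))$.
- **(B)** At the start of the period, every job with $w'_j>w''_j$ has level at least that of every served job. Moreover, $\sum_j(w'_j-w''_j)=\beta w/2$.

Let $w_{\rm a}(t)$, $s_{\rm a}(t)$ and $F_{\rm a}$ be the active weight, speed and weighted flow of MLAPS. Let OFF be any schedule, with speed $s_{\rm o}(t)$ and weighted flow $F_{\rm o}$.

**Lemma 1.** *Let $0<\delta\le\frac12$, $\beta=\delta/32$ and $\xi=(s_{\rm o}-(1-\delta)s_{\rm a})^+$. Then*

$$F_{\rm a}\le2^{14}\delta^{-3/2}F_{\rm o}+\frac{32}{\delta}\int f(w_{\rm a})\,\xi\,dt .$$

**Framework of analysis.** For $V>0$, a *$V$-interval* is a maximal interval $I=[\tau,\tau')$ on which $w_{\rm a}>V$. The *mass* of a family of pairs $(V,I)$ is the integral over $V$ of the total length of its $V$-intervals. The family of all pairs has mass $F_{\rm a}$.

Fix a $V$-interval $I$. A job is *new* if it is released in $I$. The other jobs active during $I$ were active just before $\tau$, so they weigh at most $V$ in total. A period in $I$ is *shallow* if its active weight $w$ satisfies $(1-\beta)w<V$, and *deep* otherwise. In a deep period the active new jobs weigh at least $\beta w$, so every job with $w'_j>0$ is new. For $u\in I$ put

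$$z(u)=\int_\tau^us_{\rm a}\,dt,\qquad b(u)=\int_\tau^u\xi\,dt .$$

We distinguish three types of pairs.

- *Type 1:* the shallow periods have total length greater than $\delta|I|/16$.
- *Type 2:* $\int_Ib>\frac\delta2\int_Iz$.
- *Type 3:* neither condition holds.

**Lemma 2.** *Type 1 has mass at most $F_{\rm a}/2$. Type 2 has mass at most $\frac{16}\delta\int f(w_{\rm a})\xi\,dt$.*

*Proof.* A time $t$ lies in a shallow period of a $V$-interval only if $(1-\beta)w_{\rm a}(t)<V<w_{\rm a}(t)$. So type 1 has mass at most $\frac{16}{\delta}\beta F_{\rm a}=F_{\rm a}/2$.

Call a bounded open interval $J$ *dense* if $\int_J\xi>\frac\delta4\int_Js_{\rm a}$. Let $h(t)$ be the largest value of $\min_Jw_{\rm a}$ over dense intervals $J\ni t$, or $0$ if there is none. The maximum exists because $w_{\rm a}$ takes finitely many values.

Let $(V,I)$ have type 2. If $b\le\frac\delta4z$ held throughout the second half of $I$, then monotonicity of $b$ would give $\int_Ib\le\frac\delta2\int_Iz$. Hence $(\tau,u)$ is dense for some $u$ in the second half, and $h>V$ in the interior of the first half. Type 2 therefore has mass at most $2\int h\,dt$.

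For $y\ge0$, the set $\{f(h)>y\}$ is a union of dense intervals on which $f(w_{\rm a})>y$. Every compact subset of it is covered by finitely many of these intervals with no point in more than two. Thus

$$\int_{\{f(h)>y\}}s_{\rm a}\,dt\le\frac8\delta\int_{\{f(w_{\rm a})>y\}}\xi\,dt .$$

Since $h\le w_{\rm a}$, we have $h=f(h)s(h)\le f(h)s_{\rm a}$. Integrating over $y$ gives $\int h\le\frac8\delta\int f(w_{\rm a})\xi$. □

In a type 3 interval, MLAPS must spend much work on jobs that OFF has not finished. If these jobs have low levels, they have a large total weight, which OFF pays for. If one of them has a high level, then step 2 ensures that many jobs are large, and OFF pays for that instead. The next lemma balances the two cases.

Let $O(u)$ be the set of new jobs active in OFF at time $u$. Define

$$m_j(u)=\min_{[r_j,u]}w_{\rm a},\qquad g(w)=\beta\sqrt{wf(w)},\qquad X=\int_I\sum_{j\in O(u)}\frac{w_j}{g(m_j(u))}\,du .$$

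The function $g$ is non-decreasing.

**Lemma 3.** *If $(V,I)$ has type 3, then $|I|\le91X/\sqrt{\delta s(V)}$.*

*Proof.* For each deep period and each job served in it, multiply $g(w_{\rm a})$ in that period by the job's level at the end of the period. Let $H>0$ be the largest such product.

Consider $j\in O(u)$ and the last deep period that starts before $u$ and serves $j$, if there is one. Its active weight is at least $m_j(u)$. So the work that $j$ has received in deep periods by time $u$ is at most $Hw_j/g(m_j(u))$.

Let $\Lambda(u)$ be the work that MLAPS has left at time $u$ on new jobs that OFF has finished. These jobs have total size at most $\int_\tau^us_{\rm o}\le(1-\delta)z(u)+b(u)$. In shallow periods the speed is at most $2s(V)$ by (1), so the work done in them is at most $\delta s(V)|I|/8$. All other work goes to new jobs. Hence

$$z(u)\le\frac{\delta s(V)|I|}8+\big[(1-\delta)z(u)+b(u)-\Lambda(u)\big]+\sum_{j\in O(u)}\frac{Hw_j}{g(m_j(u))} .$$

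Integrate over $I$ and use $\int_I(\delta z-b)\ge\frac\delta2\int_Iz\ge\frac\delta4s(V)|I|^2$. This gives

$$\int_I\Lambda+\frac\delta8s(V)|I|^2\le HX.\tag{2}$$

It remains to bound $H$. Take a deep period and a job $j^*$ attaining it, and write $H=g(w)\theta$, where $w$ is the active weight of the period. Below, $w'_j$ and $w''_j$ refer to this period. We find numbers $0\le v_j\le w_j$ with sum $\beta w/2$, positive only for new jobs. For each $j$ with $v_j>0$ we also find a set of times $A_j\subseteq I$ such that

- (a) $|A_j|\ge\beta f(w)\theta/32$;
- (b) throughout $A_j$, job $j$ is active in MLAPS with at least $v_j\theta/4$ work left;
- (c) throughout $A_j$, $g(w_{\rm a})\le8g(w)$.

*Case 1: $j^*$ starts the period at a level below $\theta/2$.* By (A), the period lasts at least $\beta f(w)\theta/4$. Let $v_j=w''_j$, and let $A_j$ be the first half of the period. Job $j$ runs at rate $2v_j/(\beta f(w))$, so it receives at least $v_j\theta/4$ work in the second half. All three properties follow.

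*Case 2: $j^*$ starts the period at level at least $\theta/2$.* Let $v_j=w'_j-w''_j$. By (B), a job with $v_j>0$ has reached level $\theta/2$ by the start of the period. Let $A_j$ be the set of times at which $j$ is served and has level in $(\theta/8,\theta/4]$. Since $j$ is new, $A_j\subseteq I$, and (b) is clear.

As $w'_j>0$, the jobs active in the period that are no later than $j$ weigh more than $(1-\beta)w\ge w/2$. They are all active throughout $A_j$. By (A) and (1), the level of $j$ grows there at rate at most $4/(\beta f(w))$, which gives (a).

For (c), take a period meeting $A_j$. If it is shallow, its active weight is less than $w$. If it is deep, the definition of $H$ gives $g(w_{\rm a})\theta/8\le H=g(w)\theta$.

In both cases, consider $u\in A_j$. If OFF has finished $j$, then $j$ contributes at least $v_j\theta/4$ to $\Lambda(u)$. Otherwise $j\in O(u)$, and since $m_j(u)\le w_{\rm a}(u)$, it contributes at least $v_j\theta/8$ to the integrand of $HX$. Therefore

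$$\int_I\Lambda+HX\ge\frac{\beta w}2\cdot\frac\theta8\cdot\frac{\beta f(w)\theta}{32}=\frac{H^2}{512}.$$

By (2) the left side is at most $2HX$, so $H\le1024X$. Substituting this into (2) gives $\delta s(V)|I|^2\le8192X^2$. □

*Proof of Lemma 1.* A job $j$ released by time $u$ is new for a $V$-interval containing $u$ exactly when $V<m_j(u)$. By (1), for $m>0$,

$$\int_0^m\frac{dV}{\sqrt{s(V)}}\le\frac{2m}{\sqrt{s(m)}}=\frac{2g(m)}\beta .$$

Sum Lemma 3 over the type 3 intervals, integrate over $V$, and exchange the order of integration. Type 3 then has mass at most $182F_{\rm o}/(\beta\sqrt\delta)$. With Lemma 2,

$$F_{\rm a}\le\frac{F_{\rm a}}2+\frac{16}\delta\int f(w_{\rm a})\xi\,dt+5824\,\delta^{-3/2}F_{\rm o},$$

and the lemma follows. □

### 3.1 Traditional Power Model

**Theorem 1.** *Let $P(s)=s^\alpha$ with $\alpha\ge2$. With $s(w)=w^{1/\alpha}$ and a suitable $\beta$, MLAPS is $O((\alpha/\log\alpha)^{3/2})$-competitive for weighted flow plus energy.*

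*Proof.* Put $\delta=1-\alpha^{-1/(\alpha-1)}$. Then $\delta\le\frac12$ and $\delta=\Theta(\log\alpha/\alpha)$. By convexity,

$$P(s_{\rm o})\ge P'((1-\delta)s_{\rm a})\,\xi=s_{\rm a}^{\alpha-1}\xi=f(w_{\rm a})\xi .$$

So the integral in Lemma 1 is at most the energy of OFF. The energy of MLAPS equals $F_{\rm a}$. □

### 3.2 Arbitrary Power Model

Let $q(w)$ be the largest speed $s\le T$ with $P(s)\le w$. This function is concave and non-decreasing, so $(1+\epsilon)q$ is a speed rule. It is AJW on a $(1+\epsilon)$-speedup processor.

**Theorem 2.** *Let $0<\epsilon\le1$ and $\beta=\epsilon/(32(1+\epsilon))$.*

(i) *In the arbitrary model with $(1+\epsilon)$-speedup, MLAPS with $s=(1+\epsilon)q$ is $O(\epsilon^{-3/2})$-competitive for weighted flow plus energy. The constant does not depend on $P$ or $T$.*

(ii) *In the fixed-speed model, MLAPS with $s(w)=1+\epsilon$ is $O(\epsilon^{-3/2})$-competitive for weighted flow.*

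*Proof.* Apply Lemma 1 with $\delta=\epsilon/(1+\epsilon)$. For (i), suppose $w_{\rm a}>0$ and $\xi>0$. Then $q(w_{\rm a})<s_{\rm o}\le T$, so $P(q(w_{\rm a}))=w_{\rm a}$. Since $P(s)/s$ is non-decreasing,

$$f(w_{\rm a})\xi\le\frac{P(q(w_{\rm a}))}{q(w_{\rm a})}\,s_{\rm o}\le P(s_{\rm o}).$$

The energy of MLAPS is at most $F_{\rm a}$, which proves (i). For (ii), $\xi=0$ whenever $w_{\rm a}>0$. □

## 4 A Lower Bound for Event-Driven Algorithms

This section shows that the exponent $3/2$ cannot be lowered. All jobs have unit weight, and the notation is independent of Section 3.

**Theorem 3.** *For large $\alpha$ and small $\epsilon$, every deterministic event-driven non-clairvoyant algorithm has competitive ratio*

(i) *$\Omega(\alpha^{3/2}/\log^{7/2}\alpha)$ in the traditional model;*

(ii) *$\Omega(\epsilon^{-3/2}/\log^2\frac1\epsilon)$ in the fixed-speed model, and also with $(1+\epsilon)$-speedup when $P(s)=s^2$ and $T=1$.*

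At speed $1+\epsilon$, the flow of SETF is at most $1+1/\epsilon$ times that of any unit-speed schedule [13]. For the power function in (ii), its energy is at most its flow. We obtain the following.

**Corollary 1.** *In either setting of Theorem 3(ii), every deterministic event-driven non-clairvoyant algorithm costs, on some instance, $\Omega(\epsilon^{-1/2}/\log^2\frac1\epsilon)$ times as much as SETF on the same processor.*

**Overview.** A stream of tiny jobs forces the algorithm ALG either to hold about $n$ jobs or, at times, to concentrate on about $\epsilon n$ recent jobs. When ALG concentrates, the adversary pauses the stream and enlarges the running jobs so that no event occurs. A reference schedule REF postpones a few of the enlarged jobs. It uses the time saved to finish jobs, called victims, that ALG still has to process.

ALG can try to use an old job as a timer, since enlarging an old job may be expensive for REF. We put prices on the victims to show that ALG cannot do this often.

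**Parameters.** Let $\epsilon$ be sufficiently small, and let $n=2^L$ be the largest power of two not exceeding $\epsilon^{-3/2}/\log_2\frac1\epsilon$. Put

$$\sigma=1+3\epsilon,\qquad m=200\epsilon n,\qquad\rho=\frac{2m}n,\qquad K=32mL,\qquad D=\frac n{100\epsilon}.$$

For $1\le k\le n$, let $\Delta_k$ be $K$ times the largest power of two dividing $k$. Let $S=\sum_k\Delta_k$, so that $S\le KnL$. As $K=\Theta(\epsilon^{-1/2})$, we have

$$\epsilon n\ge2,\qquad\rho KL\le1,\qquad S\le D,\qquad KS=O(LD),\qquad L=o(m).\tag{3}$$

We also use the tiny quantities $\eta=1/n^2$, $\zeta=\epsilon/(n^2S)$ and $x=\eta\zeta/(n^2D)$. Let $x_i=x/(3n^2)^{i-1}$ for $1\le i\le n+1$. For now we place no bound on the speed $s_{\rm a}$ of ALG.

### 4.1 The Adversary

**Rounds.** Time consists of *pauses* and *stream time*. A *round of type $i$* begins by releasing a job of type $i$, with initial size $x_i$, and lasts $x_i$ units of stream time. A job is *small* unless it has been made a victim.

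If at least $n$ small jobs are active in ALG when a round is due, the round has type $n+1$ and is an *overflow* round. Otherwise it is *ordinary*, and its type is the least $i\le n$ that no active small job has. So at most one small job of each type $i\le n$ is active at any time, and at most $n$ small jobs are active during an ordinary round. Rounds follow one another until the stream time has reached $D$. A round is *early* if it begins before stream time $D/2$.

In an ordinary round of type $i$, an active small job of type $i'\le i$ has *depth* $d_j=i-i'+1$. Every other active job has depth $n$. Put

$$G=\sum_jd_jy_j+n\,|s_{\rm a}-\sigma| .$$

An active small job is *fresh* if it was released at most $\eta$ ago in real time, and *stale* otherwise.

**Prices.** There will be at most $n$ pauses. Pause $k$ has length $\Delta_k$ and creates victim $k$. *Step $k$* runs from the end of pause $k-1$ (from time $0$ if $k=1$) to the end of pause $k$.

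A *block* is a set $\{a2^\ell+1,\dots,(a+1)2^\ell\}\subseteq\{1,\dots,n\}$, with integers $a\ge0$ and $0\le\ell\le L$. At any moment, let $\Gamma(B)$ be $\sum_{k\in B}\Delta_k$ plus the stream time spent so far in the steps of block $B$. The *price* of victim $k$ is

$$\pi_k=\sum_{B\ni k}\frac{\Gamma(B)}{|B|} .$$

Prices never decrease. During the early rounds, $\sum_k\pi_k=\sum_B\Gamma(B)\le2(L+1)D$.

**Pauses.** Suppose $k-1<n$ pauses have occurred. At each event time in an early ordinary round, after ALG has chosen its rates, the adversary tests three conditions.

- **(P1)** $G\le m$.
- **(P2)** The stale jobs have total rate at most $\zeta$.
- **(P3)** The sum of price times rate over the active victims is at most $m$.

If all three hold, pause $k$ begins. Nothing is released for $\Delta_k$ time units, and the size of every active job $j$ is enlarged by $y_j\Delta_k$. In addition, one fresh job has its size increased by $1$ and becomes victim $k$. Afterwards the round resumes.

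By (P1), $|s_{\rm a}-1|\le\rho$ during the pause, and the earlier victims have total rate at most $\rho$. Together with (P2), this shows that a fresh job exists. There are at most $n$ fresh jobs, and depths below $n$ are distinct. So the $r$-th fresh job in order of depth has depth at least $r$. If $y_{(1)}\ge y_{(2)}\ge\cdots$ are the rates of the fresh jobs, then

$$\sum_r r\,y_{(r)}\le m.\tag{4}$$

The *residue* of a job is its initial size, plus $1$ if it is a victim, minus the work it has received in stream time. A job completes exactly when its residue reaches zero. No event occurs during a pause, so ALG cannot change its rates. Sizes are increased only for active jobs. Since ALG is deterministic and non-clairvoyant, it behaves on the final instance exactly as in this construction.

### 4.2 The Cost of the Algorithm

**Lemma 4.** *If $\int(s_{\rm a}-\sigma)^+dt\le1$, then the flow of ALG is at least $nD/8$.*

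*Proof. Case 1: all $n$ pauses occur.* All victims exist by stream time $D/2+x$. If at least $n/2$ of them are active at stream time $D$, the flow is at least $\frac n2(\frac D2-x)\ge nD/8$.

Otherwise, more than $n/2$ of the at most $\sigma D+1$ units of work done in stream time went to victims. The jobs released so far have total initial size at least $D$. So at stream time $D$ the small jobs have total residue at least

$$D-nx-(\sigma D+1-n/2)=0.47n-1-nx\ge4 .$$

ALG does at most $2$ units of work in the next half unit of time. At least $2/x$ jobs are active throughout that time, and the flow is at least $1/x\ge nD$.

*Case 2: fewer than $n$ pauses occur.* Every period of an early ordinary round either begins with a pause or fails one of the tests at its start. Periods of the first kind contain at most $nx$ stream time. We bound the others test by test.

*Test (P1).* Let $\Phi$ be the sum, over the active small jobs, of $(n+\text{type})$ times the residue. An ordinary round of type $i$ begins by adding $(n+i)x_i$ to $\Phi$. Work on small jobs of types above $i$ removes at most $3n^2x_{i+1}=x_i$ during the round. Work on the other small jobs lowers $\Phi$, in stream time, at rate at most

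$$\sum_j(n+i+1-d_j)y_j\le(n+i+1)\sigma-G+4n(s_{\rm a}-\sigma)^+ .$$

The sum here is over all active jobs, and every term is non-negative. By (3), $2+3\epsilon(n+i+1)\le10\epsilon n$. So, apart from the creation of victims, the round changes $\Phi$ by at least

$$\int\big(G-10\epsilon n-4n(s_{\rm a}-\sigma)^+\big)\,dt ,$$

where the integral is over its stream time. An overflow round satisfies the same bound with $0$ in place of $G$, because its job has the largest coefficient, $2n+1$.

Creating a victim removes at most $3nx$ from $\Phi$. Initially $\Phi=0$, and $\Phi\le3n^2x$ at the end of the last early ordinary round. Summing over the rounds up to that moment shows that $\int G$, over the stream time of early ordinary rounds, is at most $10\epsilon nD+4n+6n^2x$. A period that fails (P1) has $G>m$ throughout. Such periods therefore last at most $D/20+o(D)$ in total.

*Test (P2).* Cover the early rounds by at most $3D/\eta$ real-time intervals of length $\eta$. A job that is stale at some time in such an interval was released before the interval began. At the first moment of the interval that lies in an ordinary round, at most $n$ small jobs are active, each with residue at most $x$. So stale jobs receive at most $nx$ work per interval during the stream time of ordinary rounds. Periods that fail (P2) thus last at most $3Dnx/(\eta\zeta)=3/n$ in total.

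*Test (P3).* Each victim receives at most $2$ units of work in stream time. Valued at the prices at the end of the early rounds, this work is worth at most $4(L+1)D$. Periods that fail (P3) thus last at most $4(L+1)D/m=o(D)$ in total.

Hence early ordinary rounds take at most $D/10$ stream time, and early overflow rounds take at least $0.4D$. An overflow round in which the number of active jobs falls below $n/2$ contains more than $n/2$ completions. At most $D/x_{n+1}$ jobs are released in early rounds, so early overflow rounds of this kind last at most $2D/n$ in total. The flow is therefore at least $\frac n2(0.4D-2D/n)\ge nD/8$. □

### 4.3 The Reference Schedule

**Lemma 5.** *The instance has a schedule REF with speed at most $1+\epsilon$ and flow $O(LD)$.*

*Proof.* We split the jobs into pieces of four kinds:

- *initial pieces*, which are the initial sizes;
- *stale pieces*, one for each enlargement of a stale job;
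- *fresh items*, one for each enlargement of a fresh job;
- *victim items*, where item $k$ has size $z_k$, equal to $1$ plus all enlargements of victim $k$ in later pauses.

Empty pieces are omitted, and $z_k=0$ if pause $k$ does not occur. The flow of a job is at most the sum, over its pieces, of the time from the job's release to the piece's completion.

REF runs each initial piece at speed $1$ during the stream time of its own round. This contributes $O(D)$.

REF devotes an extra speed $\epsilon$ to the stale pieces of released jobs. There are at most $n^2$ of them, with total size at most $\zeta S$. Each is finished within $\zeta S/\epsilon=1/n^2$ of its job's release, so together they contribute at most $1$.

The fresh items of pause $k$ and victim item $k$ join a queue at the start of pause $k$. Their jobs have waited at most $\eta$ by then, which contributes at most $2$ in total. REF serves the queue at speed $1$ during pauses and after the last round. It remains to bound the total time that items spend in the queue.

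*The service order.* An item has class $0$ if its size is at most $1$, class $\ell\in\{1,\dots,L\}$ if its size lies in $(2^{\ell-1},2^\ell]$, and class $L+1$ otherwise. Lower classes have preemptive priority. Within a class, earlier pauses go first. Within a class and a pause, fresh items go in increasing order of size and the victim item goes last. So each class has at most one partly processed item.

*The backlog.* Fix a block $B$ of size $2^\ell$, and call an item *light* if its size is at most $2^\ell$. Light items have priority over all others. Call the pauses of $B$ other than pause $\max B$ *inner*. By (3),

$$\rho\sum_{k\text{ inner}}\Delta_k\le\rho KL2^\ell\le2^\ell.\tag{5}$$

Define $U(B)=2^\ell+\sum_{k\in B,\ z_k\le2^\ell}z_k$. We claim that

$$U(B)\le K2^\ell/2.\tag{6}$$

If $2^\ell\le K/4$, the sum in $U(B)$ is at most $4^\ell\le K2^\ell/4$. Otherwise it is at most $2^\ell+\rho S$, and $\rho S\le2mLK=K^2/16\le K2^\ell/4$. Since $K\ge8$, (6) follows in both cases.

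We next prove two statements by induction over the blocks of size $2^\ell$, from left to right.

- **(Q1)** For $k\in B$, the light work left after pause $k-1$, plus $z_k$ if victim item $k$ is light, is at most $U(B)$.
- **(Q2)** No light work is left after pause $\max B$.

By induction, the block starts with no light work. An inner pause $k$ brings at most $(1+\rho)\Delta_k$ work in fresh items and offers $\Delta_k$ units of service. So (5) gives (Q1).

Pause $\max B$ has length $\Delta\ge K2^\ell$, so its light fresh items come from rates at most $1/K$. In the notation of (4), those with $r\le4m$ have total rate at most $4m/K\le\frac14$. Those with $r>4m$ have total rate at most $\frac14$ by (4). The light work to be served in this pause is thus at most $\Delta/2+U(B)\le\Delta$, by (Q1) and (6). This proves (Q2).

The total work left after any pause is at most $\sum_kz_k+\rho S\le n+2\rho S\le3n$. So at most $4$ items of class $L+1$ are left after a pause.

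*Time in an item's own pause.* Consider a fresh item of size $p$ from pause $k$. We claim that its time in the queue during pause $k$ is at most $Kp$ plus the total size of the fresh items of pause $k$ up to and including itself in the service order.

- In class $0$, nothing else precedes it, by (Q2) with $\ell=0$.
- In a class $1\le\ell\le L$, the other preceding work is at most $K2^\ell/2<Kp$, by (Q1) and (6).
- In class $L+1$, the whole pause lasts at most $Kn<Kp$.

By (4), the items of pause $k$, including the victim item, spend at most $(K(1+\rho)+m+1)\Delta_k\le3K\Delta_k$ in the queue during that pause. Over all pauses this is at most $3KS=O(LD)$.

*Time after an item's own pause.* Let $Y(B)$ be the total enlargement of the victims $k\in B$ by pauses that are later than $k$ and have index at least $\max B$. All other enlargements counted in their items come from inner pauses of $B$, and total at most $|B|$ by (5). Hence $U(B)\le3|B|+Y(B)$.

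After pause $k-1$, no item of class $0$ is left. By (Q1), at most $1+2U(B)/|B|$ items of class $\ell\in\{1,\dots,L\}$ are left, where $B$ is the block of size $2^\ell$ containing $k$. So the number of items carried into step $k$ is at most

$$7L+4+2\sum_{B\ni k}\frac{Y(B)}{|B|}.\tag{7}$$

Suppose exactly $\kappa$ pauses occur. Multiply (7) by the length of step $k$ and sum over $k\le\kappa$. The result is at most

$$O(LD)+2\sum_{B:\ \max B\le\kappa}\frac{Y(B)\Gamma(B)}{|B|},$$

where $\Gamma(B)$ has its final value, the total length of the steps of $B$. It already has this value when any pause of index at least $\max B$ passes the tests. By (P3), pause $k$ therefore contributes at most $m\Delta_k$ to the last sum. The sum is at most $mS=O(LD)$.

Finally, at most $7L+4$ items are left after pause $\kappa$. If $\kappa<n$, this follows from (7), since $Y(B)=0$ for every block containing $\kappa+1$. If $\kappa=n$, it follows from (Q2). These items are finished within a further $D+x+3n$ time units, which contributes $O(LD)$. □

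*Proof of Theorem 3.* Change the unit of work so that all sizes and speeds in Lemmas 4 and 5 are divided by $1+\epsilon$. Note that $\sigma/(1+\epsilon)\ge1+\epsilon$. For any deterministic event-driven non-clairvoyant ALG, we obtain an instance on which REF has speed at most $1$ and flow $O(LD)$, while

$$\text{ALG has flow at least }nD/8,\qquad\text{or}\qquad\int(s_{\rm a}-1-\epsilon)^+dt\ge\tfrac12 .$$

For the power functions in the theorem, $P(1)=1$, so the energy of REF is at most its flow.

In (ii), the speed of ALG is at most $1+\epsilon$, so the first alternative holds. The ratio is $\Omega(n/L)=\Omega(\epsilon^{-3/2}/\log^2\frac1\epsilon)$.

In (i), take $\epsilon=5\ln\alpha/\alpha$. Under the second alternative, convexity shows that ALG uses energy at least $\frac12P'(1+\epsilon)=\alpha^{6-o(1)}$. This exceeds $nD$, because $nD\le\epsilon^{-4}\le\alpha^4$. So under either alternative ALG pays at least $nD/8$, and the ratio is $\Omega(n/L)=\Omega(\alpha^{3/2}/\log^{7/2}\alpha)$. □
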